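# Persistent Proportionality Under an Online Budget: A Short Proof of the Multi-step Planning Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

To help plan health posts in Ethiopia, Choo et al. [CTG+25] study submodular maximization when the budget arrives yearly and districts must be served proportionally at every time step. Their main theorem says that a greedy algorithm with district quotas meets this requirement and always retains half of the optimal value. We give a short, self-contained proof. The quotas are those of Adams's apportionment method, and the whole proportionality requirement follows from one classical inequality and its equality case. We also show that a companion theorem on the cost of tie-breaking is false as stated, and recover the approximation ratio that was derived from it.

## 1 Introduction

Ethiopia is upgrading its rural health posts over many years, without knowing future budgets in advance. Planners want to reach as many people as possible. They also want each district to hold a fair share of the posts, whichever year the funding stops.

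Choo et al. [CTG+25] model this task as the maximization of a submodular function under online partition and global proportional constraints (MOPGP). Their algorithm, MultistepPlanning, sets yearly district quotas and fills them greedily. Its guarantee is their Theorem 10.

The work in proving that theorem lies in showing that a selection is proportional, in their sense, exactly when it follows the quotas. The original proof introduces a notion of minimal feasible set and shows by cases that feasible sets of consecutive sizes are nested. It then identifies these sets with the quotas. This takes five lemmas, three of them by induction, and the factor $1/2$ is then cited from [FNW78].

**Our contributions.**

1. We prove the theorem for the same algorithm, benchmark, ratio and running time (Section 4.1). The five lemmas are replaced by one direct comparison at a fixed budget. The entire proof, including the greedy analysis, is Appendix A. It relies on no outside result.
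2. As a by-product, we compare the algorithm with a benchmark that may break ties between districts freely (Section 4.2). This repairs a consequence of [CTG+25, Theorem 9] and is not needed for the main proof.

## 2 Problem formulation

**Notation.** Sets and vectors are in boldface, $\uplus$ is disjoint union, and $[n]=\{1,\dots,n\}$. The finite ground set is partitioned both into $h$ rounds (years) and into $r$ types (districts):
$$\mathbf V=\mathbf V^{(1)}\uplus\dots\uplus\mathbf V^{(h)}=\mathbf T_1\uplus\dots\uplus\mathbf T_r .$$
We call $\mathbf B^{(t)}_q=\mathbf V^{(t)}\cap\mathbf T_q$ a *block*. The *type counts* of a set $\mathbf A$ are the numbers $|\mathbf A\cap\mathbf T_q|$. A superscript $(1{:}t)$ indicates a union or sum over the first $t$ rounds.

In round $t$, the planner learns a budget $b^{(t)}$ and commits to a set $\mathbf S^{(t)}\subseteq\mathbf V^{(t)}$. The objective $f:2^{\mathbf V}\to\mathbb R$ is non-decreasing and submodular. Each type has a target proportion $p_q\in[0,1]$, and a permutation $\sigma$ of $[r]$ breaks ties: $q$ *precedes* $q'$ if $\sigma(q)<\sigma(q')$.

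Proportionality is measured by
$$\alpha_q(\mathbf A)=\frac{|\mathbf A\cap\mathbf T_q|}{p_q|\mathbf A|},\qquad \alpha_{\min}(\mathbf A)=\min_q\alpha_q(\mathbf A),\qquad \beta(b)=\max_{|\mathbf A|=b}\alpha_{\min}(\mathbf A).$$
The worst-served types in round $t$ form the set
$$\mathbf Q(\mathbf A)=\{q:\alpha_q(\mathbf A)=\beta(|\mathbf A|)\text{ and }\mathbf B^{(t)}_q\neq\emptyset\}.$$
Ratios with $p_q=0$ are read as $+\infty$. If all targets are zero, [CTG+25] use unconstrained greedy selection, which is the case $r=1$, $p_1=1$. We therefore take some $p_q$ to be positive.

**Definition 1** (Type feasibility [CTG+25, Definitions 1 and 8]). A selection with $|\mathbf S^{(t)}|=b^{(t)}$ for all $t$ is *type feasible* if each non-empty prefix $\mathbf A=\mathbf S^{(1:t)}$, among the subsets of $\mathbf V$ of its size,

- **(F1)** maximizes $\alpha_{\min}$, and
- **(F2)** subject to (F1), minimizes $|\mathbf Q|$.

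It is *$\sigma$-type feasible* if each such prefix also

- **(F3)** subject to (F1) and (F2), favors types according to $\sigma$. That is, if a competitor $\mathbf A'$ has $\mathbf Q(\mathbf A')\ne\mathbf Q(\mathbf A)$, then the earliest type on which these two sets differ lies in $\mathbf Q(\mathbf A')$.

Condition (F3) is stated only in words in [CTG+25]. We have written out the meaning used in their proofs: earlier types are the first to be lifted out of $\mathbf Q$.

## 3 Key concepts and related work

**Submodular functions.** Write $g(\mathbf A,\{e\})=f(\mathbf A\cup\{e\})-f(\mathbf A)$ for the marginal gain of $e\notin\mathbf A$. Submodularity means that this gain cannot increase as $\mathbf A$ grows. The factor $1/2$ for locally greedy selection is due to Fisher, Nemhauser and Wolsey [FNW78]; see also [GS07]. Lemma 6 is the standard charging argument for it, included for completeness.

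**Apportionment.** Start from $\mathbf n(0)=(0,\dots,0)\in\mathbb N^r$. Obtain $\mathbf n(b+1)$ from $\mathbf n(b)$ by giving one unit to the type with the smallest *ratio* $n_q(b)/p_q$, with ties going to the earliest type.

The vector $\mathbf n(b)$ counts the types in the "min-ratio type sequence" $\mathbf s(b,b)$ of [CTG+25], whose ratios differ from these by a common factor. The rule is Adams's method of apportionment [BY01]; see [JOW25] for its sequential form.

Inequality (1) below is the classical min–max inequality for this method [BY01]. Its use to obtain (F1) is also known, for example from [Cha17, Appendix E.9]. However, (F1) does not determine the counts: with three equal targets, both $(3,1,1)$ and $(2,2,1)$ satisfy it. Our observation is that the equality case of the same inequality gives (F2), (F3) and uniqueness together.

**Health facility planning.** The follow-up work [TXG+26] also allows online budgets, but analyzes a different algorithm against a different benchmark. We know of no earlier proof of Theorem 2 other than that of [CTG+25]. Their learning-augmented single-step result is independent of it and is not discussed here.

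## 4 Algorithmic guarantees

Section 4.1 states the main theorem, and Section 4.2 examines its benchmark and hypotheses. The proofs are in Appendices A and B respectively.

### 4.1 Multi-step planning under budget uncertainty

In our notation, Algorithm 2 of [CTG+25] reads as follows.

> **Algorithm 1: MultistepPlanning**
>
> Start with $\mathbf S=\emptyset$. In each round $t=1,\dots,h$:
>
> 1. Give each block $\mathbf B^{(t)}_q$ the quota $x^{(t)}_q=n_q(b^{(1:t)})-n_q(b^{(1:t-1)})$.
> 2. Repeat $b^{(t)}$ times: among the elements $e\in\mathbf V^{(t)}\setminus\mathbf S$ whose block is below its quota, add to $\mathbf S$ one that maximizes $g(\mathbf S,\{e\})$.

The original proof uses three assumptions without listing them, and we adopt them throughout. The theorem is false if any one is dropped (Proposition 4).

- **(A1)** $f(\emptyset)\ge0$.
- **(A2)** $|\mathbf B^{(t)}_q|\ge x^{(t)}_q$ for all $t,q$, so that the algorithm can run.
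- **(A3)** Every type occurs in every round.

Assumption (A3) only makes the clause $\mathbf B^{(t)}_q\ne\emptyset$ in $\mathbf Q$ vacuous. It is unnecessary if that clause is ignored, as it is in the original proof.

**Theorem 2** ([CTG+25, Theorem 10]). *For every ordering $\sigma$, the output $\mathbf S$ of MultistepPlanning has the following properties.*

1. *In each round $t$, it selects exactly $b^{(t)}$ elements, all from $\mathbf V^{(t)}$.*
2. *It is $\sigma$-type feasible.*
3. *For each $t\in[h]$,*
$$f(\mathbf S^{(1:t)})\ge\tfrac12\, f\big(\mathrm{OPT}_\sigma(b^{(1)},\dots,b^{(t)})\big),$$
*where $\mathrm{OPT}_\sigma(b^{(1)},\dots,b^{(t)})$ is a best $\sigma$-type feasible selection for the first $t$ rounds.*

*With constant-time evaluation of $f$, the running time is $\mathcal O\big(\sum_{t=1}^h b^{(t)}(r+|\mathbf V^{(t)}|)\big)$.*

The proof has two steps. First, any counts other than $\mathbf n(b)$ leave some type short, and the moment when that type received its last unit shows that those counts are worse. So all $\sigma$-type feasible selections take equally many elements from each block. Second, an element of the optimum that the algorithm passed over is worth no more than those it took from the same block.

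### 4.2 Free tie-breaking and tightness

Let $\mathrm{OPT}$ be a best type feasible selection and $\mathrm{OPT}_\sigma$ a best $\sigma$-type feasible one. Suppose every quota is at least $k\ge1$. Theorem 9 of [CTG+25] asserts that then $f(\mathrm{OPT})\le\frac{k+1}{k}f(\mathrm{OPT}_\sigma)$. Together with Theorem 2, this would give the ratio $\frac12\cdot\frac k{k+1}$ quoted in their Appendix B.2. The assertion is false, but the ratio is correct.

**Corollary 3.** *If every quota is at least $k\ge1$, then $f(\mathbf S)\ge\frac12\cdot\frac{k}{k+1}\,f(\mathrm{OPT})$.*

**Proposition 4.** *For each integer $k\ge1$, there are instances with all quotas at least $k$ in which, respectively,*

1. *$f(\mathrm{OPT})=k+2$ and $f(\mathrm{OPT}_\sigma)=k$;*
2. *a run of the algorithm attains the ratio of Corollary 3 exactly.*

*Moreover, none of (A1)–(A3) can be omitted from Theorem 2.*

## 5 Conclusion

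Persistent proportionality with a fixed tie-breaking order amounts to following Adams's apportionment of each cumulative budget. One comparison proves this, and the guarantee of MultistepPlanning then follows by charging within blocks. The same two steps give the algorithm's exact worst-case ratio against free tie-breaking when all quotas are at least $k$.

## A Deferred technical details for Section 4.1

**Lemma 5.** *Let $b\ge1$, and suppose some set $\mathbf S\subseteq\mathbf V$ has type counts $\mathbf n=\mathbf n(b)$. Then a set of size $b$ satisfies (F1)–(F3) if and only if its type counts are $\mathbf n$.*

*Proof.* The conditions depend only on type counts. So it suffices to compare $\mathbf S$ with an arbitrary set $\mathbf A$ of size $b$ whose counts are $\mathbf a\neq\mathbf n$. Put $\lambda=\min_q n_q/p_q$. Let
$$\mathbf L=\{q:a_q<n_q\},\qquad \mathbf G=\{q:a_q>n_q\}$$
be the types that lose and gain. The total loss equals the total gain, so $\mathbf L\ne\emptyset$.

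Just before a type received its last unit, its ratio was the smallest, and ratios never decrease. Hence
$$\frac{a_q}{p_q}\;\le\;\frac{n_q-1}{p_q}\;\le\;\lambda\qquad\text{for all }q\in\mathbf L. \tag{1}$$
Thus $\alpha_{\min}(\mathbf A)\le\lambda/b=\alpha_{\min}(\mathbf S)$, and $\mathbf S$ satisfies (F1).

Suppose $\mathbf A$ also satisfies (F1). Then both inequalities in (1) are equalities. In passing from $\mathbf S$ to $\mathbf A$, the types of $\mathbf L$ fall to ratio $\lambda$ and those of $\mathbf G$ end above it, so
$$\mathbf Q(\mathbf A)=(\mathbf Q(\mathbf S)\setminus\mathbf G)\uplus\mathbf L. \tag{2}$$
Each equality in (1) now settles one condition.

- By the first, every type in $\mathbf L$ loses exactly one unit, so $|\mathbf G|\le|\mathbf L|$. By (2), $|\mathbf Q(\mathbf A)|\ge|\mathbf Q(\mathbf S)|$. Thus $\mathbf S$ satisfies (F2).
- By the second, every $q\in\mathbf L$ was given its last unit while at ratio $\lambda$. All types of $\mathbf Q(\mathbf S)$ had ratio at most $\lambda$ at that moment, so $q$ precedes them all. By (2), the earliest type on which $\mathbf Q(\mathbf A)$ and $\mathbf Q(\mathbf S)$ differ lies in $\mathbf L\subseteq\mathbf Q(\mathbf A)$. Thus $\mathbf S$ satisfies (F3) and $\mathbf A$ does not. ∎

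Theorem 2 needs only the case $c=1$ of the next lemma.

**Lemma 6.** *Let $\mathbf S$ be the algorithm's selection at the end of some round, and let $c\ge 0$. If $\mathbf O\subseteq\mathbf V$ satisfies $|\mathbf O\cap\mathbf B|\le c\,|\mathbf S\cap\mathbf B|$ for every block $\mathbf B$, then $f(\mathbf O)\le(1+c)f(\mathbf S)$.*

*Proof.* Let $\delta(e)\ge0$ be the marginal gain of $e\in\mathbf S$ when it was chosen. Take $o\in\mathbf O\setminus\mathbf S$, lying in a block $\mathbf B$. Whenever an element $e\in\mathbf S\cap\mathbf B$ was chosen, $o$ was eligible too. The greedy rule and submodularity therefore give $g(\mathbf S,\{o\})\le\delta(e)$.

So $g(\mathbf S,\{o\})$ is at most the average of $\delta$ over $\mathbf S\cap\mathbf B$, which is non-empty by hypothesis. The block contains at most $c\,|\mathbf S\cap\mathbf B|$ such elements $o$. Using monotonicity and submodularity, then summing over blocks, and finally applying (A1), we get
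$$f(\mathbf O)-f(\mathbf S)\le\sum_{o\in\mathbf O\setminus\mathbf S}g(\mathbf S,\{o\})\le c\sum_{e\in\mathbf S}\delta(e)=c\,\big(f(\mathbf S)-f(\emptyset)\big)\le c\,f(\mathbf S).\qquad∎$$

*Proof of Theorem 2.*

1. The quotas of round $t$ are non-negative and sum to $b^{(t)}$. By (A2), a block below its quota still has an unchosen element. So the $b^{(t)}$ greedy steps can all be made, and they fill every quota exactly.

2. The quotas telescope, so $\mathbf S^{(1:t)}$ has type counts $\mathbf n(b^{(1:t)})$. By Lemma 5, every non-empty prefix satisfies (F1)–(F3).

3. Let $\mathbf O=\mathrm{OPT}_\sigma(b^{(1)},\dots,b^{(t)})$. By Lemma 5, $\mathbf O^{(1:\tau)}$ has the same type counts as $\mathbf S^{(1:\tau)}$ for every $\tau\le t$. Subtracting consecutive prefixes shows that $\mathbf O$ and $\mathbf S^{(1:t)}$ have equally many elements in every block. Lemma 6 with $c=1$ gives $f(\mathbf O)\le2f(\mathbf S^{(1:t)})$.

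For the running time, maintain $\mathbf n$ and the unfilled quotas. Each unit of budget in round $t$ then costs one scan of the $r$ types and one scan of $\mathbf V^{(t)}$. ∎

## B Deferred technical details for Section 4.2

*Proof of Corollary 3.* Suppose the set $\mathbf A$ in the proof of Lemma 5 satisfies (F1) and (F2). Then (2) forces $|\mathbf G|=|\mathbf L|$, so every gain, like every loss, is exactly one unit.

Hence each prefix of $\mathrm{OPT}$ has type counts within one of the algorithm's. Subtracting consecutive prefixes gives
$$|\mathrm{OPT}\cap\mathbf B^{(t)}_q|\le x^{(t)}_q+2\le(1+2/k)\,x^{(t)}_q .$$
Lemma 6 with $c=1+2/k$ yields $f(\mathrm{OPT})\le\frac{2k+2}{k}f(\mathbf S)$. ∎

*Proof of Proposition 4.* All examples have equal targets and the identity ordering $\sigma$.

For the first two claims, take three types, two rounds with budget $3k+2$ each, and blocks of size $3k+2$. Consider the following type counts.

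| | Round 1 | Round 2 | Total |
|---|---|---|---|
| Quotas | $(k+1,k+1,k)$ | $(k+1,k,k+1)$ | $(2k+2,2k+1,2k+1)$ |
| Alternative | $(k+1,k,k+1)$ | $(k,k+2,k)$ | $(2k+1,2k+2,2k+1)$ |

After each round, the cumulative counts of the alternative are a permutation of those of the quotas. Since the targets are equal, any selection with the alternative counts is type feasible.

1. Let $f(\mathbf A)=|\mathbf A\cap\mathbf B^{(2)}_2|$. By Lemma 5, $f(\mathrm{OPT}_\sigma)=k$. The alternative has value $k+2$, which is optimal by the preceding proof.

2. Let $f$ count covered points among $k$ *shared* and $k+2$ *private* points, with each element covering at most one point. Shared point $i$ is covered by $u_i\in\mathbf B^{(2)}_2$ and by $u_i'\in\mathbf B^{(2)}_1$. Each private point is covered by one further element of $\mathbf B^{(2)}_2$. All other elements cover nothing.

   The algorithm may open round 2 with $u_1,\dots,u_k$. This exhausts the quota of type 2, and the final value is $k$. The alternative counts allow all $2k+2$ points to be covered.

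Finally, each example below violates exactly one assumption.

- **(A1).** Take one element, one type, one round with budget $1$, and $f\equiv-1$. Item 3 fails.
- **(A2).** Take one round with budget $4$, one element of type 1, and three of type 2. The quotas $(2,2)$ cannot be filled, so item 1 fails.
- **(A3).** Take three types and budgets $(1,1)$. Let every block be a singleton, except that $\mathbf B^{(2)}_1=\emptyset$. The algorithm selects types 1 and 2, leaving $\mathbf Q=\{3\}$ in round 2. Selecting types 2 and 3 also attains $\beta(2)=0$, but leaves $\mathbf Q=\emptyset$. So item 2 fails. ∎
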